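# First-Order Minimal-World Query Answering in Horn-SROIQ

Claude

*Autonomous unpublished manuscript*

**Abstract.** Minimal-world semantics evaluates a query over the least redundant canonical model of an ontology, so that negation also applies to anonymous objects. It was introduced for $\mathcal{ELH}_\bot$ and conjunctive queries with guarded negation. The biomedical ontologies that motivated it also use transitive roles and role chains, and with a single transitive role the required model need not exist.

We first extend the semantics to all consistent Horn-SROIQ knowledge bases in normal form, which allow regular role chains, inverse roles, nominals and functionality. We then prove that all first-order queries, even with regular path atoms, are decidable under this semantics. The problem is non-elementary for a fixed knowledge base, but P-complete in data complexity. The polynomial bound comes from a combined first-order rewriting, which we prove to exist without giving an algorithm that constructs it.

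## 1 Introduction

An ontology lets a query refer to objects that the data does not name, such as the tumour implied by a diagnosis or the site of that tumour. Certain answers handle these *anonymous* objects well for conjunctive queries (CQs). They are a poor fit for queries about absent information, and with safe negation they are undecidable even in DL-Lite$_{\rm core}$ (Marcinkowski and Ostropolski-Nalewaja 2026).

Motivated by the exclusion criteria of clinical trials, Borgwardt and Forkel (2019) and Borgwardt et al. (2021) proposed *minimal-world semantics*. A query is evaluated over a universal model all of whose endomorphisms are automorphisms. They showed that such a model exists for $\mathcal{ELH}_\bot$, and that CQs with guarded negation can then be answered in polynomial time in the data. They left the treatment of inequalities open.

Medical ontologies go beyond $\mathcal{ELH}_\bot$ in an essential way. SNOMED CT uses role chains, and GALEN combines transitive, inverse and functional roles. Transitivity causes two difficulties. First, the model on which the semantics is based may not exist (Example 1). Second, models have unbounded treewidth, and a homomorphism can stretch one edge along an arbitrarily long path. Redundancy can then no longer be detected by comparing the successors of one element.

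We resolve both difficulties for Horn-SROIQ, the Horn fragment of the description logic underlying OWL 2. For consistent knowledge bases in normal form we prove the following.

1. Every knowledge base has a *minimal world*, and all its minimal worlds give the same answers (Theorem 4). For $\mathcal{ELH}_\bot$ these are the original minimal-world answers (Lemma 6).
2. Answering arbitrary first-order queries with two-way regular path atoms is decidable (Theorem 21). This includes unguarded negation, inequalities and quantifier alternation.
3. The problem is P-complete in data complexity, like CQ answering in $\mathcal{EL}$ (Theorem 24).

The regularity condition that SROIQ imposes on role chains cannot simply be dropped, since CQs over $\mathcal{EL}$ with arbitrary chains are undecidable (Krötzsch et al. 2007).

The first result is an application of model-theoretic forcing. Forcing yields no algorithm, and a minimal world need not embed into the canonical model. Our main technical contribution is a structure theory for minimal worlds. We view them as metric spaces over a finite ordered monoid and cut them at points that may lie outside the model. We show that the resulting pieces have only boundedly many CQ theories (Lemmas 14 and 17). Together with the decidability of boundedness for monadic fixed points on trees, this lets us remove quantifier alternations one at a time.

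## 2 Preliminaries

**The Description Logic Horn-SROIQ.** A *role* is a role name $r$ or its inverse $r^-$. A TBox $\mathcal T$ in *normal form* is a finite set of axioms

$$A_1\sqcap\dots\sqcap A_n\sqsubseteq A',\quad A\sqsubseteq\exists r.A',\quad \exists r.A\sqsubseteq A',\quad A\sqsubseteq{\le}1\,s.A',\quad A\sqsubseteq\{a\},$$
$$A\sqsubseteq\exists s.\mathsf{Self},\quad \exists s.\mathsf{Self}\sqsubseteq A',\quad \top\sqsubseteq\exists r.\mathsf{Self},\quad r_1\circ\dots\circ r_n\sqsubseteq r,\quad \mathsf{Disj}(s,s').$$

Here $n\ge1$, the concepts $A,A',A_i$ are concept names, $\top$ or $\bot$, the roles $s,s'$ are simple, and the role inclusions are regular (Horrocks et al. 2006). Role inclusions with $n\geq2$ are *chains*.

Let $L_r$ be the set of words obtained from $r$ by repeatedly replacing the right-hand side of a role inclusion, or of its inverse, by the left-hand side. We use that $L_r$ is effectively regular, and that it consists of single letters if $r$ is simple.

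A *knowledge base* (KB) $\mathcal K=(\mathcal T,\mathcal A)$ also has an ABox $\mathcal A$ of assertions $A(a)$ and $r(a,b)$. All KBs below are consistent, are in normal form, and mention at least one individual. ABoxes and queries use only concept and role names of $\mathcal T$, and queries use only individual names of $\mathcal K$. We do not assume unique names.

**Queries.** CQs may contain individual names and equalities. A *walk* in an interpretation is labelled by a word of roles and tests $A?$. A role moves along an edge of that role, and $A?$ stays at an instance of $A$. For a regular language $L$, the *path atom* $L(x,y)$ says that some walk from $x$ to $y$ has its label in $L$. It is equivalent to a countable disjunction of CQs. A *query* is any first-order formula over ordinary atoms, equalities and path atoms.

Every KB has a *universal* model, one that maps homomorphically into all models. One such model is the chase. It is a direct limit of finite stages, and every homomorphism from a stage into a model extends to the chase. Entailment of CQs with path atoms is decidable, and polynomial in data complexity (Ortiz et al. 2011). Tests can be simulated for this purpose by loops of fresh roles, and equalities between individuals by fresh concept names.

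**Monadic Second-Order Logic.** Monadic second-order logic (MSO) is decidable over finite trees and over any given regular tree (Rabin 1969). An MSO formula $\beta(Z,x)$ that is positive in the set variable $Z$ defines stages $Z_0=\emptyset$ and $Z_{n+1}=\{x\mid\beta(Z_n,x)\}$. It is *bounded* if there is an $n$ with $Z_n=Z_{n+1}$ in all finite labelled trees.

Boundedness is decidable (Blumensath et al. 2014). We need only this case of finite trees, which rests on Colcombet and Löding (2008). If $\beta$ is bounded, a bound can be found by testing $n=0,1,\dots$.

## 3 Queries over Minimal Worlds

**Example 1.** Consider the KB

$$\text{Tissue}(a),\qquad \text{Tissue}\sqsubseteq\exists\text{hasPart}.\text{Tissue},\qquad \text{hasPart}\circ\text{hasPart}\sqsubseteq\text{hasPart}.$$

Its chase is $(\mathbb N,<)$ with $a=0$. The model $(\mathbb Q_{\ge0},<)$ satisfies the same Boolean CQs. The query "$a$ has an immediate part" is true in the first model and false in the second. ∎

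**Universal cores** do not settle this query. We will see that no universal model of this KB has only automorphisms as endomorphisms.

**Weaker cores**, in which every endomorphism is merely an embedding, do not settle it either. Both models have this property.

There is still a reason to prefer the second model. In $\mathbb N$, the element $1$ is an immediate part of $a$ only because of the way the chase proceeds. Every CQ that holds at $1$ also holds at $2$. We exclude such accidents by requiring a finite positive reason for everything that a query can observe.

### 3.1 Semantics

**Definition 2 (Minimal World).** A formula $\theta(\bar x)$ is *justified* in a structure $\mathcal I$ if, whenever $\mathcal I\models\theta(\bar a)$, there is a CQ $q$ with $\mathcal I\models q(\bar a)$ and $\mathcal I\models\forall\bar x\,(q\to\theta)$. A *minimal world* of $\mathcal K$ is a model of $\mathcal K$ that satisfies only entailed Boolean CQs and in which every query is justified.

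If a query holds of some tuple in a minimal world, it therefore holds there of a tuple inside any given submodel of $\mathcal K$. In this sense nothing observable can be left out.

In $(\mathbb Q_{\ge0},<)$, the orbit of each tuple under automorphisms is defined by a CQ. So this is a minimal world for Example 1.

We will use the next lemma for several signatures.

**Lemma 3.** *Let $\mathcal I$ and $\mathcal J$ satisfy the same Boolean CQs. Let $\theta$ be built with $\lor,\exists,\neg$ from possibly infinite disjunctions of CQs. Suppose that each subformula of $\theta$ starting with $\neg$ is justified in both structures. Then, for every CQ $q$, the formula $q\land\theta$ is satisfiable in $\mathcal I$ iff it is satisfiable in $\mathcal J$.*

*Proof.* We use induction on $\theta$. Only $\theta=\neg\eta$ needs an argument. Let $\bar a$ satisfy $q\land\neg\eta$ in $\mathcal I$, and let $q'$ justify $\neg\eta$ at $\bar a$. Then $q\land q'$ is satisfiable in $\mathcal I$, and hence in $\mathcal J$. The formula $q\land q'\land\eta$ is unsatisfiable in $\mathcal I$, and by induction also in $\mathcal J$. So $q\land\neg\eta$ is satisfiable in $\mathcal J$. ∎

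**Theorem 4.** *All minimal worlds of a KB $\mathcal K$ satisfy the same Boolean queries. For every countable set $\Phi$ of $L_{\omega_1\omega}$-formulas with finitely many free variables, $\mathcal K$ has a minimal world in which the formulas of $\Phi$ are also justified.*

*Proof.* The first claim follows from Lemma 3. For the second we use finite forcing (Barwise and Robinson 1970; Keisler 1973) with positive conditions. Write all formulas with $\neg$, $\exists$ and countable disjunctions. Add all queries to $\Phi$, and close it under subformulas and negation.

The *terms* are the individual names of $\mathcal K$ and countably many new constants, called witnesses. A *condition* is a finite set of ground atoms that is entailed by $\mathcal K$ when its witnesses are existentially quantified. A condition $p$ forces

- an atom, if it contains it;
- a disjunction, if it forces a disjunct;
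- $\exists x\,\theta$, if it forces $\theta(c)$ for some term $c$;
- $\neg\theta$, if no condition containing $p$ forces $\theta$.

Every condition starts a *generic* chain $p_0\subseteq p_1\subseteq\cdots$, in which each closed instance of a formula of $\Phi$, or its negation, is eventually forced. The union of the chain is a maximal set of atoms whose finite subsets are conditions. It is thus closed under the laws of equality, and defines a structure $G$ on the terms modulo equality. By induction, such an instance holds in $G$ iff some $p_i$ forces it.

Clearly $G$ satisfies only entailed Boolean CQs. Each axiom of $\mathcal K$ has the form $\forall\bar x(\alpha\to\eta)$, where $\alpha$ is a conjunction of atoms and $\eta$ is a CQ or $\bot$. If $\eta=\bot$, no condition contains an instance of $\alpha$. Otherwise, a violation gives a $p_i$ that contains $\alpha(\bar c)$ and forces $\neg\eta(\bar c)$. Adding the atoms of $\eta(\bar c)$ with fresh witnesses yields a condition. A generic chain starting there makes $\eta(\bar c)$ both true and false. Hence $G\models\mathcal K$.

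Let $G\models\theta(\bar c)$ be forced by $p=p_i$, and let $\bar w$ list the witnesses in $p$ and $\bar c$. We claim that $q(\bar x)=\exists\bar w\,(p\land\bar x=\bar c)$ justifies it. Otherwise $G\models q(\bar d)\land\neg\theta(\bar d)$ for some $\bar d$, by a match $\bar w\mapsto\bar e$. Some $p_j$ contains the atoms of this match and forces $\neg\theta(\bar d)$.

Rename $\bar w$ to fresh witnesses $\bar w'$, turning $p,\bar c$ into $p',\bar c'$. Then $p'$ forces $\theta(\bar c')$, and $p_j\cup p'\cup\{\bar w'=\bar e\}$ is a condition. A generic chain starting there gives $\theta(\bar c')$, $\neg\theta(\bar d)$ and $\bar c'=\bar d$, a contradiction. ∎

**Definition 5 (Minimal-World Answers).** The set $\operatorname{mwa}(\varphi,\mathcal K)$ consists of the tuples of individual names that satisfy $\varphi$ in some, equivalently every, minimal world of $\mathcal K$.

For CQs these are the certain answers.

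**Lemma 6.** *A universal model $\mathcal C$ whose endomorphisms are all automorphisms is a minimal world.*

*Proof.* By universality, $\mathcal C$ satisfies only entailed Boolean CQs. Take homomorphisms $g$ from $\mathcal C$ to the chase and $f$ back. As $fg$ is an automorphism, we may assume that it is the identity. Given $\bar a$, let the CQ $q$ describe a finite stage of the chase together with a tuple representing $g(\bar a)$. Then $\mathcal C\models q(\bar a)$. A match of $q$ at $\bar b$ extends to a homomorphism $h$ from the chase to $\mathcal C$, and $hg$ is an automorphism taking $\bar a$ to $\bar b$. So $q$ justifies every query true at $\bar a$. ∎

By Borgwardt et al. (2021, Lemma 5), this applies to their minimal canonical model, taken over the individuals of the KB. It also applies to every finite universal core.

In Example 1, every minimal world is densely ordered by Theorem 4, so none maps into $(\mathbb N,<)$. This proves the claim made after that example.

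## 4 Models as Metric Spaces

We fix a KB $\mathcal K$ and a query $\varphi_0$. This section replaces all features of the logic by a single binary function with finitely many values.

### 4.1 A Forest Model

The constructions of this subsection adapt known ones (Horrocks et al. 2006; Ortiz et al. 2011; Carral et al. 2018a). Let $\mathcal K_0$ be $\mathcal K$ without its chains. The *closure* $\overline{\mathcal J}$ of an interpretation $\mathcal J$ interprets each role $r$ by the walks with a label in $L_r$.

**Lemma 7.** *After a computable extension of the TBox that preserves minimal-world answers, the closure of every model of $\mathcal K_0$ is a model of $\mathcal K$.*

*Proof.* Write $\partial_wL=\{v\mid wv\in L\}$. For each axiom $\exists r.A\sqsubseteq A'$ and each of the finitely many languages $L=\partial_wL_r$, introduce a concept name $X_{L,A}$. It is intended to mean $\exists y\,(L(x,y)\land A(y))$. Add the axioms

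$$A\sqsubseteq X_{L,A}\ \ (\varepsilon\in L),\qquad \exists r'.X_{\partial_{r'}L,A}\sqsubseteq X_{L,A},\qquad X_{L,A}\sqsubseteq X_{L',A}\ \ (L\subseteq L'),\qquad X_{L_r,A}\sqsubseteq A'.$$

Closure leaves simple roles unchanged. The new axioms enforce $\exists r.A\sqsubseteq A'$ in the closure. They survive closure themselves, because $\partial_{r'}L\subseteq\partial_wL$ for $w\in L_{r'}$. Every model of the old KB expands to a model of the new one by the intended meaning.

Let $G$ be a minimal world of the new KB. Each $X_{L,A}$ contains its intended extension. Suppose it contains a further element, and justify this property by a CQ $q(x)$ that includes the atom $X_{L,A}(x)$. Shrinking all new names to their intended extensions leaves a model, so $q$ has a match there. This is a match in $G$ at an element of the intended extension, a contradiction.

Thus the new atoms in a justifying CQ can be replaced by walks that witness them. The reduct of $G$ is therefore a minimal world of the old KB. ∎

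We assume from now on that this extension has been made. A *concept type* is a set $S$ of concept names, read as a conjunction, such that $\mathcal K_0$ entails that $S$ is non-empty and $S$ contains every $A$ with $\mathcal K_0\models S\sqsubseteq A$. It is *singular* if $\mathcal K_0$ entails that it has only one instance. A *successor type* of $S$ is a componentwise maximal pair $(\rho,S')$ with $\mathcal K_0\models S\sqsubseteq\exists\rho.S'$. Here $\rho$ is a non-empty set of roles, also read as a conjunction.

Let $\mathcal I$ be a universal model of $\mathcal K_0$. We identify each singular type with its instance in $\mathcal I$, and call the set of these instances $O$. The *base* $B$ consists of $O$ and the named elements of $\mathcal I$.

The *forest* $V$ starts as the restriction of $\mathcal I$ to $B$. For each element $x$, old or new, and each successor type $(\rho,S')$ of its concept type, we connect $x$ by the roles in $\rho$ to a *successor*:

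- If $S'$ is singular, the successor is its instance in $O$.
- Otherwise it is a new *child* of concept type $S'$, with all loops entailed for $S'$.

**Lemma 8.** *The closure $\overline V$ maps homomorphically into every model of $\mathcal K$, and satisfies every Boolean CQ entailed by $\mathcal K$.*

*Proof.* By construction $V$ maps into $\mathcal I$, fixing $B$. This gives the first claim. For the second, by Lemma 7 it suffices to find a model of $\mathcal K_0$ inside $V$.

Working downwards, delete a child of $x$, with its subtree, if its successor type is already realised by $x$ itself, by the parent of $x$, or, for $x\in B$, by an element of $B$. Existential restrictions remain satisfied. Disjointness holds because $V$ maps into $\mathcal I$. Axioms $A\sqsubseteq\{a\}$ hold because elements outside $B$ have non-singular types. All other axioms except number restrictions hold by closure of concept types and maximality of successor types.

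Consider $A\sqsubseteq{\le}1\,s.A'$ at an instance $x$ of $A$ with concept type $S$. Call an $s$-edge from $x$ to an instance of $A'$ *counted*. By maximality, at most one successor type $(\rho,S')$ of $S$ yields a counted edge.

Let $x\in B$. No counted edge arises from $x$ being the successor of some $y\notin B$, since the type of $y$ would then be singular. At most one counted edge leads into $B$. If there is one, it realises any counted successor type in $\mathcal I$, so no counted child remains.

Let $x\notin B$ have parent $p$ of concept type $S_p$, and let $(\rho_0,S)$ be the successor type that created $x$. There are three possible conflicts.

- The parent edge and the successor edge are counted. Their endpoints then coincide in every model, so $S'\subseteq S_p$ and $\rho^-\subseteq\rho_0$. Hence the successor is $p$ or has been deleted.
- A loop and the successor edge are counted. In the same way, $x$ realises $(\rho,S')$. So $S'$ is not singular, and the child has been deleted.
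- A loop and the parent edge are counted. Then $p$ itself realises $(\rho_0,S)$, and $x$ has been deleted. ∎

### 4.2 Distances

Let $G$ be a minimal world of $\mathcal K$. The elements of $B$ are named or defined by their types, so we regard $B$ as a subset of $G$.

The inverse of a word is obtained by reversing it and inverting its roles. Let $\mathcal L$ consist of the following languages and their inverses: $\{\varepsilon\}$, all $\{A?\}$, all $L_r$, and the languages of the path atoms of $\varphi_0$ with $L_r$ substituted for each role $r$.

Put $u\preceq v$ if $\alpha u\beta\in L$ implies $\alpha v\beta\in L$ for all words $\alpha,\beta$ and all $L\in\mathcal L$. This preorder has finitely many classes and is compatible with concatenation and inversion. Moreover, $r\preceq w$ for $w\in L_r$.

The downward closed sets of words form a finite semiring under union and the product ${\downarrow}(XY)$. Let $Q$ be the set of square matrices over this semiring, indexed by $\{*\}\cup O$. It is a finite monoid with unit $1$, ordered entrywise. Transposing and inverting gives an involution $q\mapsto q^-$. In $V$, $\overline V$ or $G$, define $\delta(x,y)\in Q$ by

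$$\delta(x,y)_{ij}={\downarrow}\{\text{labels of walks from }x_i\text{ to }y_j\},\qquad\text{where }x_*=x\text{ and }x_o=o\text{ for }o\in O.$$

Larger values mean more connections. The structures $V$ and $\overline V$ have the same $\delta$, and each statement $\delta(x,y)\geq q$ is expressible as a CQ with path atoms.

Conversely, in $G$ each ordinary atom, equality, or path atom of $\varphi_0$ says that an entry $\delta(x,y)_{**}$ meets a language in $\mathcal L$. So $\varphi_0$ translates into a *$\delta$-formula*: a first-order formula over the relations $\delta(x,y)\ge q$ with constants for $B$. We write $\delta$-formulas without equality, since in $G$ we have $x=y$ iff $\delta(x,y)\ge1$.

**Definition 9 (Space).** A *space* is a set with a binary function $\delta$ into $Q$ such that

$$1\le\delta(x,x),\qquad \delta(y,x)=\delta(x,y)^-,\qquad \delta(x,y)\,\delta(y,z)\le\delta(x,z).$$

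The *type* of $x$ is $\operatorname{tp}x=\delta(x,x)$. A *morphism* is a map that does not decrease $\delta$, and an *isometry* is one that preserves $\delta$. A point $z$ *separates* $x$ from $y$ if $\delta(x,y)=\delta(x,z)\delta(z,y)$. We write $X\rightsquigarrow_ZN$ if every finite $F\subseteq X$ has a morphism into $N$ that fixes $F\cap Z$.

Two spaces with one common point $z$, of the same type in both, can be *glued*. Their union becomes a space by letting $z$ separate the two *summands*. A map on the glued space is a morphism as soon as it is one on each summand.

Every walk that leaves the subtree of a child of $x$ in $V$ passes through $x$ or $O$. By the definition of the matrix product, $x$ separates this subtree from everything else. So the space $V$ arises from $B$ by repeatedly gluing on two-point spaces.

Let $\Gamma$ be the finite set of *rules* $(\operatorname{tp}x,\delta(x,y),\operatorname{tp}y)$, where $y$ is a successor of $x$ in $V$. A point $x$ of a space *satisfies* $\Gamma$ if every rule $(\tau,m,\tau')$ with $\tau\le\operatorname{tp}x$ has a *witness* $y$, meaning $\delta(x,y)\ge m$ and $\operatorname{tp}y\ge\tau'$. In a *$\Gamma$-space* all points satisfy $\Gamma$.

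For a type $\tau$ occurring in $V$, let $U_\tau$ be the tree with a root of type $\tau$ in which each node of type $\sigma$ has one child for each rule $(\sigma,m,\sigma')$. This child has type $\sigma'$ and is glued on at distance $m$. Let $U$ be $B$ with $U_{\operatorname{tp}b}$ glued at each $b\in B$. By induction on depth, $U_\tau$ maps into every $\Gamma$-space, with the root sent to any chosen point of type at least $\tau$.

**Lemma 10.** *The spaces $G$, $U_\tau$ and $U$ are $\Gamma$-spaces, and $G\rightsquigarrow_BU$. The space $B$ and the set $\Gamma$ are computable, in polynomial time if $\mathcal T$ and $\varphi_0$ are fixed.*

*Proof.* Let $x\in V$ have concept type $S$ and a successor $y$. Let $V_S$ be the part of $V$ constructed from $x$, including its edges to $O$. It is a regular structure determined by $S$. A walk between points of $\{x,y\}\cup O$ splits into pieces inside $V_S$ and pieces with both ends in $\{x\}\cup O$. The latter are summarised by $\operatorname{tp}x$. Hence $\delta(x,y)$ and $\operatorname{tp}y$ can be computed from $\operatorname{tp}x$, $V_S$ and the successor type.

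Now let $x'$ be a point of $G$ or $V$ with $\operatorname{tp}x'\ge\operatorname{tp}x$. It is an instance of $S$. So there is a homomorphism from $V_S$ into that structure which sends $x$ to $x'$ and fixes $O$. In $V$ it can be chosen to send successors to successors. By the same splitting of walks, the image of $y$ witnesses the rule given by $x$ and $y$.

Thus $G$ is a $\Gamma$-space. Also, every rule that applies to a type $\sigma$ of $V$ lies componentwise below a rule with first component $\sigma$. So $U_\tau$ and $U$ are $\Gamma$-spaces.

A finite subset of $G$, together with $B$ and walks witnessing its distances, forms an entailed CQ. By Lemma 8 it maps into $\overline V$, fixing $B$. The space $V$ in turn maps into $U$.

Finally, concept types, singularity, successor types and loops are determined by entailment tests with at most two additional individuals. Distances in $B$ are determined by entailment of CQs with path atoms. Starting from the types in $B$, the first paragraph computes $\Gamma$ from data whose size does not depend on $\mathcal A$. ∎

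A space $N\supseteq B$ is *sound* if $N\rightsquigarrow_BG$. For example, $U$ is sound, and so is every elementary extension of a sound space.

A set $X$ is *generated by* a point $z$ if every finite subset of $X\cup\{z\}$ has a morphism into $U_{\operatorname{tp}z}$ that sends $z$ to the root. Gluing such a set to a sound space at $z$ preserves soundness, because $G$ is a $\Gamma$-space.

The *components at* $z\in G$ are the connected components of the graph on $G\setminus\{z\}$ that joins two points if $z$ does not separate them. *Extended* $\delta$-formulas may also use the predicate "$x$ and $y$ lie in the same component at $z$". By Theorem 4, we choose $G$ so that all extended $\delta$-formulas are justified.

**Lemma 11.**

*(a) Let $G\models\Phi(\bar a)$ for an extended $\delta$-formula $\Phi$. There is a finite set $F\supseteq B\cup\bar a$, called a* support, *such that $G\models\Phi(h\bar a)$ for every morphism $h\colon F\to G$ fixing $B$.*

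*(b) Let $N$ be sound, and let $h\colon G\to N$ be a morphism fixing $B$. Then $h$ is an injective isometry. For finite $F\subseteq G$ and $W\subseteq N$, there is a morphism $\rho\colon h(F)\cup W\to G$ with $\rho h=\mathrm{id}$ on $F$.*

*Proof.* For (a), take $B$ together with a match of a justifying CQ. Morphisms into $G$ preserve its atoms.

For (b), let $\chi$ be a CQ over the relations $\delta\ge q$ with $N\models\chi(h\bar a)$. Suppose that $G\models\neg\chi(\bar a)$, with support $F'$. By soundness, $h(F')$ and a match of $\chi$ map together into $G$, fixing $B$. This contradicts (a), so $G\models\chi(\bar a)$. Applied to atoms, this shows that $h$ is an isometry, and hence injective. Applied to the CQ describing $W$ over $h(F)$, it gives $\rho$. ∎

We use (b) together with compactness. If $N$ is sound and $G\rightsquigarrow_ZN$ with $B\subseteq Z$, then $G$ embeds isometrically into an elementary extension $N^*$, fixing $Z$. We may first expand $N$ by further relations, and we write $X^*$ for the extension of a named subset $X$.

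In particular, we fix an isometric inclusion $G\subseteq U^*$, where $U$ carries its ancestor order. Each node counts as its own ancestor and descendant. The following properties pass from $U$ to $U^*$.

- Every node descends from exactly one point of $B$. Two descendants of that point have a lowest common ancestor, their *meet*.
- A node has at most $|\Gamma|$ children, and each of its proper descendants descends from one of them.
- A node separates its descendants from all other nodes. It also separates the descendants of distinct children.
- A node generates its descendants, since any CQ over them also holds below a node of the same type in $U$.

## 5 Branches and Cones

We now show that cutting $G$ produces only boundedly many kinds of pieces.

### 5.1 Cutting at a Point of the Model

Let $D$ be a component at $z$, and let $z'\in G\setminus D$. For $x,x'\in D$ we have

$$\delta(x,z')\delta(z',x')=\delta(x,z)\delta(z,z')\delta(z',z)\delta(z,x')\le\delta(x,z)\delta(z,x')\le\delta(x,x').\tag{1}$$

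So if $z'$ separates $x$ from $x'$, then so does $z$. Hence $D$ lies within one component at $z'$. In particular, components $D$ at $z$ and $D'$ at $z'$ with $z,z'\notin D\cup D'$ are equal or disjoint.

**Definition 12 (Branch).** A *branch at* $z$ is a component at $z$ that is disjoint from $B$ and generated by $z$. For a subset $X$ of a space, let

$$\operatorname{view}(z,X)=\{(m,\tau)\mid m\le\delta(z,x)\text{ and }\tau\le\operatorname{tp}x\text{ for some }x\in X\}.$$

The *class* of a branch $D$ at $z$ is the triple $(\operatorname{tp}z,\ \operatorname{view}(z,G),\ \operatorname{view}(z,G\setminus D))$.

Views have the following *replacement property*. Let $X$ be a summand at $z$ of both $N$ and $N'$, with $\operatorname{view}(z,N)=\operatorname{view}(z,N')$. Then a point of $X$ that satisfies $\Gamma$ in $N$ also does so in $N'$. Indeed, the distance to a witness outside $X$ factors through $z$, and the view provides a substitute in $N'$.

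**Lemma 13.** *If $D$ is a branch at $z$, then $\operatorname{view}(z,G\setminus D)\ne\operatorname{view}(z,G)$. Hence there are at most $|Q|^2$ branches at $z$.*

*Proof.* Suppose that the views are equal. Choose finitely many components other than $D$ whose union $M$ with $\{z\}$ has the full view. Pick points $y_1,\dots,y_k$, one from each. By replacement, $M$ is a $\Gamma$-space.

Pick $c\in D$. Let $F$ be a support of the statement "$c\ne z$, and $c$ shares a component at $z$ with no $y_i$". As $z$ generates $D$, there is a morphism $(F\cap D)\cup\{z\}\to M$ fixing $z$. Extend it by the identity on $F\setminus D$. The result is a morphism that fixes $B$, $z$ and all $y_i$, and sends $c$ into $M$. This contradicts the choice of $F$.

Every branch thus contributes a pair to the view that no other branch contributes. ∎

The next lemma also compares different ABoxes. Let $G'$ be chosen like $G$, for the same TBox and query and for an ABox that yields the same $O$ and $\Gamma$. The case $G'=G$ is allowed.

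**Lemma 14.** *Let $D$ be a branch at $z$ in $G$. Every first-order formula is justified in the space $D\cup\{z\}$ with the constant $z$. If a branch $D'$ at $z'$ in $G'$ has the same class, then $(D\cup\{z\},z)$ and $(D'\cup\{z'\},z')$ are elementarily equivalent.*

*Proof.* Let $D\cup\{z\}\models\theta(\bar a)$, and pick $c\in D$. An extended formula about $z,c,\bar a$ says that $c\neq z$, and that $\bar a$ lies in, and satisfies $\theta$ in, the space formed by $z$ and the component of $c$. Let $F$ be a support of it.

A morphism from $F\cap(D\cup\{z\})$ into $D\cup\{z\}$ that fixes $z$ extends by the identity to $F$. It therefore keeps $c$ in $D$ and preserves $\theta$. So the CQ describing this finite set justifies $\theta$.

For the second claim, obtain $N$ from $G$ by replacing $D$ with $D'$, glued at $z$. Then $N$ is sound. Equality of the classes gives $\operatorname{view}(z,N)=\operatorname{view}(z',G')=\operatorname{view}(z,G)$, so $N$ is a $\Gamma$-space by replacement. As $z$ generates $D$, we have $G\rightsquigarrow_{G\setminus D}N$. We obtain an isometry $h\colon G\to N^*$ fixing $G\setminus D$.

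In $N^*$, the point $z$ separates $D'^*$ from $(G\setminus D)^*$. Since $D$ is a component, $h(D)$ lies entirely in one of these sets. In the second case $\operatorname{view}(z,D)\subseteq\operatorname{view}(z,G\setminus D)$, contrary to Lemma 13. So every Boolean CQ true in $(D\cup\{z\},z)$ is true in $(D'\cup\{z'\},z')$. The converse is symmetric, and Lemma 3 applies. ∎

### 5.2 Cutting at an Arbitrary Node

The points of $G$ do not provide all the cuts that we need.

**Example 15.** Take $A(a)$ and the axioms

$$A\sqsubseteq\exists r.A,\quad A\sqsubseteq\exists r^-.A,\quad A\sqsubseteq\exists e.A,\quad r\circ r\sqsubseteq r,\quad r\circ e\sqsubseteq e,\quad e\circ r^-\sqsubseteq e.$$

Consider layers $\mathbb Q_0,\mathbb Q_1,\dots$, each a copy of the rationals ordered by $r$, with $a\in\mathbb Q_0$. Let $A$ hold everywhere, and let $e$ relate all of each layer to all of the next. Finite parts of this model map into the chase, and its orbits are defined by CQs. So it is a minimal world.

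No point separates one whole layer from the next, because $L_e=r^*e(r^-)^*$ and no layer has a greatest element. ∎

We therefore cut at the nodes of $U^*$, whether or not they belong to $G$.

**Definition 16 (Cone).** For $t\in U^*\setminus B$, the *cone* $C_t$ is the set of descendants of $t$ that lie in $G$. Its *context* is $P_t=G\setminus C_t$. The *colours* of $t$ are the values $\delta(p,t)$ with $p\in P_t$. We regard $C_t$ as a structure with the relations $\delta(x,x')\ge q$ and, for each colour $a$, the unary relations $a\,\delta(t,x)\ge q$. Two cones are *similar* if they have the same colours and satisfy the same Boolean CQs.

Since $t$ separates $C_t$ from $P_t$, a homomorphism from a subset of $C_t$ into $C_t$ extends by the identity on $P_t$ to a morphism.

**Lemma 17.** *The number of similarity classes of cones is bounded by a computable function of $|Q|$.*

*Proof.* Write $C=C_t$ and $P=P_t$. Choose $Y\subseteq P$ with one representative for each pair $(\delta(p,t),\operatorname{tp}p)$ with $p\in P$. Let $D_1,\dots,D_k$ be the subsets of $C$ that are branches at a point of $Y$, say $D_i$ at $y_i$. They are disjoint by (1), and $k\le|Q|^4$ by Lemma 13. The *profile* of $t$ consists of

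- the space $Y\cup\{t\}$ with its point $t$;
- the set of pairs $(\delta(t,x),\operatorname{tp}x)$ with $x\in C$;
- the list of the points $y_i$, with the classes of the $D_i$.

Up to renaming, the number of profiles is computably bounded. Let $t'$ have the same profile as $t$, and use primes for its data. By symmetry, it suffices to map each finite subset of $C$ homomorphically into $C'$.

*Step 1: a target space.* Glue $P\cup\{t\}$ and a copy of $C'\cup\{t'\}$ by identifying $t$ with $t'$. Then glue a fresh copy $U_y$ of $U_{\operatorname{tp}y}$ at each $y\in Y$. The resulting space $N$ is sound, because $P\cup\{t\}\subseteq U^*$ is sound and the added parts are generated.

The subspace $N_0=C'\cup\bigcup_{y\in Y}U_y$ is a $\Gamma$-space. Indeed, if a point of $C'$ has a witness in $P'$, then the point of $Y$ with the same colour and type is a witness in $N_0$.

*Step 2: we have $G\rightsquigarrow_PN$, by maps that send $C$ into $N_0$.* Let $F\subseteq C$ be finite, and let $W$ be the closure of $F\cup\{t\}$ under meets. By Lemma 11(b), there is a morphism $\rho\colon Y\cup W\to G$ fixing $Y\cup F$.

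Call $v\in W$ an *entry* if $\rho v\in C$, while $\rho u\in P$ for all its proper ancestors $u\in W$. Each $x\in F$ descends from exactly one entry. For each entry $v$, use the profile to choose $c_v\in C'$ with $\delta(t',c_v)=\delta(t,\rho v)$ and $\operatorname{tp}c_v=\operatorname{tp}\rho v$. Then

$$\delta_N(p,c_v)=\delta_G(p,\rho v)\qquad\text{for all }p\in P.\tag{2}$$

The node $v$ generates its descendants, and $\operatorname{tp}c_v\ge\operatorname{tp}v$. So its descendants in $W$ have a morphism into $N_0$ with $v\mapsto c_v$. Let $h$ be the union of these morphisms.

Suppose that $x,x'\in F$ descend from distinct entries $v,v'$. Their meet $u$ is a proper ancestor of both entries, so $\rho u\in P$. By (2),

$$\begin{aligned}\delta(x,x')&=\delta(x,v)\,\delta(v,u)\,\delta(u,v')\,\delta(v',x')\\&\le\delta(hx,c_v)\,\delta(c_v,\rho u)\,\delta(\rho u,c_{v'})\,\delta(c_{v'},hx')\ \le\ \delta(hx,hx').\end{aligned}$$

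Suppose next that $p\in P$ has the representative $y\in Y$, and that $x\in F$ descends from the entry $v$. Then

$$\delta(p,x)=\delta(y,v)\,\delta(v,x)\le\delta(y,\rho v)\,\delta(c_v,hx)=\delta(p,c_v)\,\delta(c_v,hx)\le\delta(p,hx).$$

Hence $h$ on $F$, together with the identity on $P$, is a morphism.

*Step 3: avoiding the fresh trees.* Compactness and Lemma 11(b) give an isometry $g\colon G\to N^*$ that fixes $P$ and sends $C$ into $N_0^*$. For $y\in Y$, consider the set of points of $C$ sent into $U_y^*$. This set is generated by $y$, and $y$ separates it from the rest of $G$. It is therefore a union of branches at $y$. Consequently, $g$ sends $C^\circ=C\setminus\bigcup_iD_i$ into $C'^*$.

For finite $F\subseteq C$, the bijection $Y\to Y'$ thus extends to a morphism that sends $F\cap C^\circ$ into $C'$. By Lemma 14, there are also morphisms that send $y_i$ to $y_i'$ and $F\cap D_i$ into $D_i'$. Since $y_i$ separates $D_i$ from everything else, these maps combine to one morphism on $Y\cup F$. It sends $F$ into $C'$ and does not decrease distances from $Y$. It is therefore a homomorphism of cones. ∎

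## 6 Deciding First-Order Queries

Fix a $\delta$-formula $\varphi(x_1,\dots,x_m)$ of quantifier rank $r$, where we may assume $m\ge2$. We will describe the finite subsets of $G$, together with the relation defined by $\varphi$, by a tree automaton. We cannot construct this automaton directly, but a computable bound on its size will suffice.

Regard $P_t$ as a structure with $\delta$, the constants $B$, and the colours as unary relations. The *state* of $t$ consists of the similarity class of $C_t$ and the theory of $P_t$ up to rank $m+r$. By Lemma 17, the number of states is computably bounded.

Let $\bar x$ be a tuple of length $k\le m$ in $C_t$. Its *behaviour at* $t$ is the set of pairs $(\psi,\pi)$ such that

- $\psi$ is a $\delta$-formula of rank at most $r$ in $m$ variables, and
- $\pi$ is the rank-$r$ type in $P_t$ of an $(m-k)$-tuple $\bar p$ with $G\models\psi(\bar p,\bar x)$.

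Taking formulas in a normal form, behaviours range over a computable finite set.

**Lemma 18.** *The truth of $\psi(\bar p,\bar x)$ in $G$ depends on $\bar p$ only through its type $\pi$. If $t$ and $t'$ have the same state, then every finite $X\subseteq C_t$ has a map into $C_{t'}$ that preserves the behaviour of every tuple.*

*Proof.* Let $\psi(\bar y,\bar x)$ have rank at most $j$, where $|\bar y|+j\le m+r$. The two contexts realise the same rank-$j$ types $\pi$ of $\bar y$. We define a formula $\theta_{\psi,\pi}(\bar x)$ that expresses $G\models\psi(\bar p,\bar x)$ in either cone, for all $\bar p$ of type $\pi$.

An atom becomes an atom of the cone or a truth value, according to $\pi$. The translation commutes with $\neg$ and $\lor$. Finally,

$$\theta_{\exists z\psi,\pi}=\exists z\,\theta_{\psi,\pi_0}\ \lor\ \bigvee_{\pi'}\theta_{\psi,\pi'}.$$

The first disjunct places $z$ in the cone, and $\pi_0$ is the restriction of $\pi$ to rank $j-1$. The others place $z$ in the context, and $\pi'$ ranges over the rank-$(j-1)$ types of $\bar yz$ whose existence $\pi$ asserts. This proves the first claim.

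Each $\theta_{\psi,\pi}$ is justified in both cones. To see this, intersect a support of $\psi(\bar p,\bar x)$ with the cone, and use the remark after Definition 16. Every negated subformula of $\theta_{\psi,\pi}$ is again of this form.

The behaviours of all tuples from $X$ are specified by a finite conjunction of such formulas. This conjunction is justified as well, and can be written as $\neg\bigvee\theta_{\neg\psi,\pi}$. By Lemma 3 it is satisfiable in $C_{t'}$. ∎

A *step* consists of a node $t\in U^*\setminus B$ and at most $|\Gamma|$ pairwise incomparable proper descendants $t_1,\dots,t_j$. If $t\in G$, the step may be *marked*.

Consider a tuple of length at most $m$ with entries in the cones $C_{t_i}$, or equal to $t$ if the step is marked. Its behaviour at $t$ depends only on where its entries lie and on the behaviours of its subtuples at the $t_i$. Indeed, we can exchange the subtuples one at a time, since $P_{t_i}$ contains $P_t$ and all the other entries. The *label* of the step is its mark together with the finite table recording this dependence.

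A *root step* consists of at most $|B||\Gamma|$ pairwise incomparable nodes outside $B$. Its label is the analogous table giving the truth values of $\varphi$ and of the atoms $\delta\ge q$ on tuples from $B$ and the cones.

All labels belong to a computable finite alphabet. A finite tree over this alphabet *describes* a structure whose elements are $B$ and the marked nodes. Its relations $\varphi$ and $\delta\ge q$ are obtained by evaluating the tables from the leaves upwards, and are false where a table is undefined. We represent $B$ by additional leaves. Since a tree automaton can perform the evaluation, these relations are effectively MSO-definable in the tree.

Let $\mathfrak A_G$ be the bottom-up tree automaton with one transition for each step. It reads the label and passes from the states of $t_1,\dots,t_j$ to the state of $t$. Root steps lead to a separate accepting state.

**Lemma 19.** *Every finite set $X$ with $B\subseteq X\subseteq G$, with the relations $\delta$ and $\varphi$ inherited from $G$, is described by a tree that $\mathfrak A_G$ accepts. Conversely, the structure described by an accepted tree has a map into $G$ that fixes $B$ and preserves and reflects these relations.*

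*Proof.* Close $X\setminus B$ under the meets that lie outside $B$, mark the nodes in $X$, and add a root. Below each child of a node of $U^*$, this set has at most one topmost element. So the resulting finite tree consists of steps. It is accepted and describes $X$.

For the converse, consider a subtree with a run ending in a non-accepting state $\sigma$. We show by induction that, for *every* $t$ of state $\sigma$, its marked nodes can be mapped into $C_t$ so that all tuples have the computed behaviours.

Choose a step that gives rise to the last transition. Apply the induction hypothesis at its lower nodes, and use its upper node for the mark, if there is one. By the definition of labels, this gives the required map into the cone of the upper node. Lemma 18 transfers it to $C_t$. At the root, the same argument applies without the transfer. ∎

Every point of a finite structure is *$0$-good*. A point is *$(n+1)$-good* if it satisfies $\Gamma$ with $n$-good witnesses. The structure is *$n$-good* if it contains $B$ and all points of $B$ are $n$-good. The nodes of $U$ of depth at most $n$ map into every $n$-good space, fixing $B$.

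**Lemma 20.** *From $\mathcal K$, $\varphi_0$ and $\varphi$ one can compute a number $n(\varphi)$ with the following property. If $G\models\exists\bar x\,\varphi$, then every finite $n(\varphi)$-good subset of $G$ contains a tuple that satisfies $\varphi$ in $G$.*

*Proof.* For a tree automaton $\mathfrak A$, let $\beta_{\mathfrak A}(Z,x)$ be the MSO formula stating both of the following:

- $\mathfrak A$ accepts the tree, and the described structure has no $\varphi$-tuple;
- $Z$ meets $B$, or $x$ is an element to which some rule applies all of whose witnesses lie in $Z$.

This formula is positive in $Z$. On a tree that satisfies the first item, $Z_n$ is the set of elements that are not $n$-good, up to and including the first stage that meets $B$. The next stage contains every node.

Enumerate all automata over our alphabet whose number of states is within the computable bound for $\mathfrak A_G$. Decide for each whether $\beta_{\mathfrak A}$ is bounded, and compute a bound if it is. Let $n(\varphi)$ be the largest bound found.

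Suppose that $G\models\varphi(\bar a)$. A support of this fact maps into $U$, say within depth $n_0$, and hence into every $n_0$-good subset of $G$. Every such subset therefore contains a $\varphi$-tuple. By Lemma 19, the same holds for $n_0$-good structures described by trees that $\mathfrak A_G$ accepts. So $\beta_{\mathfrak A_G}$ is bounded by $n_0+1$, and thus also by $n(\varphi)$.

Now let $X\supseteq B$ be a finite subset of $G$ without a $\varphi$-tuple. On an accepted tree describing $X$, some stage meets $B$. The first such stage is at most $n(\varphi)$. Hence $X$ is not $n(\varphi)$-good. ∎

**Theorem 21.** *It is decidable whether $\bar a\in\operatorname{mwa}(\varphi_0,\mathcal K)$, given a consistent Horn-SROIQ KB $\mathcal K$ in normal form, a first-order query $\varphi_0$ with path atoms, and a tuple $\bar a$. The problem is non-elementary already for a fixed $\mathcal{ELH}$ KB with one transitive role and queries without path atoms.*

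*Proof.* We decide the truth of $\delta$-sentences in $G$. Let $\operatorname{good}_n(\bar y)$ be a quantifier-free formula in $|B|(|\Gamma|+1)^n$ variables saying that $B\cup\bar y$ is $n$-good. It is satisfiable in $G$, by choosing witnesses to depth $n$. Put

$$\varphi^{[n]}=\forall\bar y\,\Big(\operatorname{good}_n(\bar y)\to\bigvee_{\bar x\subseteq B\cup\bar y}\varphi(\bar x)\Big).$$

By Lemma 20,

$$G\models\exists\bar x\,\varphi\quad\text{iff}\quad G\models\varphi^{[n(\varphi)]}.\tag{3}$$

If $\varphi$ is a $\Pi_k$-formula with $k\ge1$, then $\varphi^{[n]}$ is equivalent to a $\Pi_k$-sentence. So (3) effectively turns a $\Sigma_{k+1}$-sentence into the negation of a $\Sigma_k$-sentence. By induction, it suffices to decide existential sentences.

For quantifier-free $\varphi$, (3) turns an existential sentence into the negation of another one. It therefore suffices to enumerate the true existential sentences. We claim that, for such $\varphi$,

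$$G\models\exists\bar x\,\varphi\quad\text{iff}\quad U\models\varphi^{[n]}\text{ for some }n.$$

If $U\models\varphi^{[n]}$, this universal sentence also holds in $U^*$ and in its subspace $G$. So $G\models\exists\bar x\,\varphi$.

Conversely, let $G\models\varphi(\bar c)$, and let $F$ be a support of the exact distances on $B\cup\bar c$. For large $n$, every $n$-good subset of $U$ receives a morphism $g$ from $F$ that fixes $B$. Its composition with a morphism $U\to G$ fixing $B$ preserves those distances. Hence so does $g$, and $g\bar c$ satisfies $\varphi$. This proves the claim.

The space $U$ is MSO-interpretable in a computable regular tree, so $U\models\varphi^{[n]}$ is decidable. This gives the required enumeration.

For the lower bound, take $A(a)$, $r\circ r\sqsubseteq r$, and the axioms $A\sqsubseteq\exists r_i.A$ and $r_i\sqsubseteq r$ for $i=0,1$. The full binary tree, with $r$ as its strict prefix order, is a universal model whose only endomorphism is the identity. By Lemma 6 it is a minimal world. Every finite binary word labels a path from its root. So first-order satisfiability over finite words, which is non-elementary (Stockmeyer 1974), reduces to its theory. ∎

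## 7 A Combined Rewriting

We now fix $\mathcal T$ and $\varphi_0$, and choose $G$ as above for each consistent ABox. Only finitely many pairs $(O,\Gamma)$ arise, where $O$ is viewed as a set of concept types. By Lemma 10, the pair for a given ABox can be computed in polynomial time. We may therefore treat each pair separately.

A *base branch* is a branch at a point of $B$. The proper descendants of $b\in B$ that lie in $G$ form a union of branches at $b$. Together with (1), this shows that the base branches partition $G\setminus B$. One base branch can be shared by many individuals, so we cannot determine the branches separately at each individual.

For each class that occurs for a base branch under some ABox, fix one such branch $H$ with its point of attachment. This gives a finite *catalogue* that does not depend on the ABox.

A *candidate* is a copy of a catalogue entry $H$ glued at an *anchor* $b\in B$, where $\operatorname{tp}b$ and $\operatorname{view}(b,G)$ agree with the class of $H$. We take one candidate for each such pair $(b,H)$. The views $\operatorname{view}(b,G)$ are given by entailment of fixed CQs with path atoms. So the candidates can be listed in polynomial time.

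For a set $\mathcal E$ of candidates, let $N(\mathcal E)$ be $B$ with these candidates glued on. This space is sound.

For candidates or base branches, write $E\le E'$ if $B\cup E\rightsquigarrow_BB\cup E'$ by maps that send $E$ into $E'$. This is a preorder. Since distances from $B$ to a candidate factor through its anchor, the comparison of two candidates depends only on their catalogue entries and the distance between their anchors. It can thus be read from a fixed finite table.

By Lemma 14, each base branch is equivalent to a candidate. By Lemma 13, distinct base branches are incomparable.

For a candidate $E$, let $N_E=N(\{E'\mid E\not\le E'\})$. Call $E$ *essential* if $\operatorname{view}(b,N_E)\ne\operatorname{view}(b,G)$ for some $b\in B$. This can be tested in polynomial time, from the distances in $B$ and the views of the catalogue entries.

**Lemma 22.** *A candidate $E$ is essential iff $E\le D$ for some base branch $D$.*

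*Proof.* If there is no such $D$, then every base branch is equivalent to a candidate in $N_E$. Hence $G\rightsquigarrow_BN_E$. As $N_E$ is sound, the views agree.

Conversely, suppose that the views agree. The points of $B$ then satisfy $\Gamma$ in $N_E$. So do the points of the candidates, by replacement. Hence $U$ maps into $N_E$, and there is an isometry $h\colon G\to N_E^*$ fixing $B$.

Let $D$ be a base branch. Its image avoids $B$, and so meets $E'^*$ for some candidate $E'$ of $N_E$. The anchor of $E'$ separates $E'^*$ from everything else. By (1), $D$ lies within one component at this anchor. Therefore $h(D)\subseteq E'^*$, and $D\le E'$. Since $E\not\le E'$, we get $E\not\le D$. ∎

The maximal essential candidates are thus exactly those equivalent to a base branch. Let $\mathcal E_0$ contain one from each equivalence class. This set can be computed in polynomial time, and its members correspond bijectively to the base branches.

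**Lemma 23.** *The spaces $N(\mathcal E_0)$ and $G$ satisfy the same $\delta$-sentences.*

*Proof.* Regard each base branch and each candidate as a structure with $\delta$ and the unary relations $\delta(b,x)\ge q$ for all $b\in B$. Corresponding pieces satisfy the same Boolean CQs.

In each piece, the unary relations are determined by the distance from its point of attachment. By the first claim of Lemma 14, all first-order formulas are therefore justified in it. By Lemma 3, corresponding pieces are elementarily equivalent.

In both spaces, the distance between points $x,x'$ of different pieces is the greatest of the products $\delta(x,b)\delta(b,x')$ with $b\in B$. It is thus determined by the unary relations. So Duplicator's Ehrenfeucht–Fraïssé strategies on the pieces combine to a strategy on the whole spaces. ∎

**Theorem 24.** *Let $\mathcal T$ be a Horn-SROIQ TBox in normal form, and let $\varphi_0$ be a first-order query with path atoms. There exist an ordinary first-order formula $\varphi^*$ and a polynomial-time map from ABoxes to finite structures $\mathcal I^{\rm fin}_{\mathcal A}$ such that, for every $\mathcal A$ consistent with $\mathcal T$,*

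$$\bar a\in\operatorname{mwa}(\varphi_0,(\mathcal T,\mathcal A))\quad\text{iff}\quad\mathcal I^{\rm fin}_{\mathcal A}\models\varphi^*(\bar a).$$

*The map depends only on $\mathcal T$ and the path atoms of $\varphi_0$. In particular, minimal-world query answering is P-complete in data complexity.*

*Proof.* Let $\mathcal I^{\rm fin}_{\mathcal A}$ have one element for each point of $B$ and each member of $\mathcal E_0$. A point of $B$ is its own anchor. Unary relations record the catalogue entries and the pair $(O,\Gamma)$. Binary relations record the distances between anchors.

Suppose that Duplicator wins the $k$-round game on two such structures with chosen tuples of individuals, where $k\ge1$. She then wins on the corresponding spaces $N(\mathcal E_0)$. She answers a point of a candidate by the same point of the catalogue entry, in the candidate that her strategy selects. Distances inside a candidate are then preserved, and all other distances factor through the anchors.

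Let $k$ be at least the rank of the $\delta$-formula for $\varphi_0$. By Lemma 23, whether $\bar a$ is an answer depends only on the rank-$k$ type in $\mathcal I^{\rm fin}_{\mathcal A}$ of $\bar a$ and the individuals in $\varphi_0$. There are finitely many such types. Let $\varphi^*$ be the disjunction of those that yield answers.

P-hardness holds already for instance queries in $\mathcal{EL}$ (Calvanese et al. 2013). ∎

Theorem 21 gives one algorithm for all KBs and queries. In contrast, the proof of Theorem 24 uses finite tables, and a formula $\varphi^*$, that depend only on $\mathcal T$ and $\varphi_0$ but that we do not compute. This suffices for data complexity.

## 8 Related Work

The closest work is that of Borgwardt et al. (2021); see also Forkel (2020). We extend their atemporal semantics and their data complexity bound from $\mathcal{ELH}_\bot$ to Horn-SROIQ, and from CQs with guarded negation to all first-order queries. In particular, inequalities do not increase the data complexity. We do not treat their temporal operators.

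Cores have also been proposed as a semantics for negation over existential rules (Krötzsch 2020; Ellmauthaler et al. 2022; Küchenmeister et al. 2026). That work concentrates on finite cores and on conditions under which the chase can replace them. Carral et al. (2018b) showed that universal cores need not exist, and introduced the stable chase, which gives up universality but preserves CQ answers. Baget et al. (2023) study CQ entailment for infinite core chases of bounded treewidth. Example 1 shows why the weak notion of core does not determine first-order answers.

Our existence proof adapts Robinson's finite forcing (Barwise and Robinson 1970; Keisler 1973) to positive conditions, in the spirit of positive model theory (Ben Yaacov and Poizat 2007). Minimal worlds also resemble the model-complete cores of Bodirsky (2007). His existence theorem assumes $\omega$-categoricity, which canonical models usually lack.

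Distances valued in sets of words go back to Jawhari et al. (1986). Section 7 takes up the idea of computing a core block by block from Fagin et al. (2005). Our blocks can be infinite and can be adjacent to unboundedly many individuals.

Other readings of negation lose decidability much earlier. This happens for certain answers in lightweight logics (Gutiérrez-Basulto et al. 2015; Marcinkowski and Ostropolski-Nalewaja 2026), and for reasoning over all subset-minimal models in $\mathcal{EL}$ (Di Stefano et al. 2025).

## 9 Conclusion

Closed-world reasoning about anonymous objects needs neither a universal core nor bounded treewidth. Every consistent Horn-SROIQ KB in normal form determines a complete theory that agrees with its certain CQ answers and extends the original minimal-world semantics. This theory is decidable, and each fixed query can be answered in polynomial time in the data.

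It remains to construct the rewriting of Theorem 24 effectively, and to determine the combined complexity of small query classes such as CQs with negation. A further step is to combine role chains with the temporal operators of Borgwardt et al. (2021).
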